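# THE NUMBER OF OBSERVATIONS NEEDED TO COUNT THE COMPONENTS OF A MULTIVARIATE NORMAL MIXTURE

Claude

*Autonomous unpublished manuscript*

The sample size from which an estimator of the number $m$ of components of a $k$-dimensional normal mixture can remain correct is determined. Let $K$ be the Kullback–Leibler divergence from the true mixture to the mixtures with fewer components. For a compact parameter space with unequal covariance matrices, a strongly consistent minimum distance estimator is shown to need $O(K^{-1}\log\log K^{-1})$ observations, without any bound on $m$. On regular classes, in which components may merge in any manner, the constant factor is 1, and no estimator has a smaller one. The constant 1 is attainable on the whole compact model if and only if the admissible variances differ by a factor less than two. Counting components in each one-dimensional projection separately can require order $K^{-(m-1)}$ observations.

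*Key words and phrases*: Iterated logarithm, minimum distance, normal mixture, number of components, one-dimensional projection, strong consistency.

## 1. Introduction

Let $\phi_\theta$ be the $k$-dimensional normal probability density function (pdf) with parameter $\theta=(\mu,\Sigma)$ in a nonempty set

$$(1.1)\qquad \Theta=\{(\mu,\Sigma):\ |\mu|\le b,\ \Sigma>0,\ v_1I\le\Sigma\le v_2I\},$$

where $0<b\le\infty$ and $0\le v_1\le v_2\le\infty$. This covers the location family, compact families with unequal covariance matrices, and the family of all normal pdf's. Let $\mathcal M_\ell$ be the set of distributions with a pdf $\sum_{i=1}^{\ell}w_i\phi_{\theta_i}$, where $w_i\ge0$, $\sum w_i=1$ and $\theta_i\in\Theta$. The *order* $m$ of a mixture $P$ is the least $\ell$ with $P\in\mathcal M_\ell$.

Let $\hat m_n$ be an estimator based on the first $n$ terms of an independent sample $X_1,X_2,\dots$ from $P$. Its *settling time* is

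$$N=\min\{n_0\ge 1:\ \hat m_n=m\text{ for all }n\ge n_0\}.$$

The estimator is *strongly consistent* if $N<\infty$ with probability one for every finite mixture $P$. It has *level* $\alpha$ if $P\{\hat m_n>m\text{ for some }n\}\le\alpha$ for every such $P$.

Continuing Henna (1985), the paper [H] estimates $m$ by comparing minimum distances in one-dimensional projections with a sequence of thresholds. Its discussion asks which thresholds are best, and how to correct the underestimation caused by projecting. Strong consistency alone cannot answer either question, since it says nothing about the size of $N$.

Our purpose is to find how small $N$ can be over all estimators. Write $D(P,Q)$ for the Kullback–Leibler divergence. For $m\ge2$ and $0<\alpha<1$, put

$$(1.2)\qquad K(P)=\inf_{Q\in\mathcal M_{m-1}}D(P,Q),\qquad \Lambda(P)=\log\log\Big(3+\frac1{K(P)}\Big),\qquad L(P)=\log\frac1\alpha+\Lambda(P).$$

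We construct a strongly consistent estimator of level $\alpha$ and prove the following.

1. If $\Theta$ is compact, then $N\le CL/K$ with probability at least $1-2\alpha$ for every mixture of order $m$. No separation of the components and no lower bound on the weights is assumed (Theorem 4.1).
2. On the regular classes defined in Section 3, $N\le(1+o(1))L/K$ as $L\to\infty$. Here $\Theta$ need not be compact (Theorem 3.2). No estimator improves the constant 1 (Theorem 5.1).
3. If $\Theta$ is compact and $v_2<2v_1$, the mixtures of each order form a regular class, so the best constant is 1 for all $m$ and $k$. If $v_2\ge2v_1$, the coefficient of $\Lambda/K$ is at least $\frac54+\frac12\lfloor k^2/4\rfloor$ in the worst case, for every strongly consistent estimator (Theorem 5.2).
4. The estimator of [H] can need order $K^{-(m-1)}$ observations, whatever thresholds and directions it uses (Theorem 6.1). The loss disappears when the projections are fitted jointly (Remark 3.1).

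Keribin (2000) and James *et al.* (2001) have given consistent estimators of the order, and Chambaz (2006) has studied error exponents for a fixed distribution. The closest result on mixtures is that of Gassiat and van Handel (2013). For location mixtures, they show that the smallest penalty making penalized likelihood strongly consistent without a bound on $m$ has order $\log\log n$. Our results allow unequal covariance matrices, give the exact constant, and compare with all estimators. Gassiat and Naulet (2026) have obtained minimax rates for the order of separated location mixtures.

The form of $L/K$ comes from tests of power one; see Farrell (1964) and Robbins and Siegmund (1974) for one-parameter families. Agrawal and Ramdas (2025) have given lower bounds of this form for general hypotheses, with the iterated logarithm term determined up to a constant. For mixtures the main difficulty is to attain the bound, because $\mathcal M_{m-1}$ is neither convex nor smooth and the scores need not be square integrable.

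Section 2 contains preliminary lemmas. The estimator and its exact constant are treated in Section 3, and compact parameter spaces in Section 4. Lower bounds are proved in Section 5. Section 6 concerns separate projections, and Section 7 discusses what remains open.

## 2. Notations and preliminary lemmas

Distributions $P,Q$ have pdf's $p,q$, and $Pf=\int fp$. The law of the whole sample is also denoted by $P$, and the empirical distribution by $\hat P_n$. Put $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$, so that $H^2\le D$. Positive constants $c,C$ may change from line to line.

For bounded $f$, the maximal inequality for nonnegative martingales gives

$$(2.1)\qquad P\{n(\hat P_nf-\log Pe^f)\ge x\text{ for some }n\}\le e^{-x}.$$

Applying it to $\pm xf/\|f\|_\infty^2$ and using Hoeffding's lemma, we get

$$(2.2)\qquad P\{|\hat P_nf-Pf|\ge x\text{ for some }n\ge n_0\}\le2\exp\{-n_0x^2/(2\|f\|_\infty^2)\}.$$

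LEMMA 2.1. *If $\theta_1,\dots,\theta_r$ are distinct, the $h_i$ are polynomials and $\sum h_i\phi_{\theta_i}=0$, then every $h_i$ is zero.*

PROOF. Choose $a$ so that the pairs $(a'\Sigma_i^{-1}a,\ a'\Sigma_i^{-1}\mu_i)$ are distinct and no nonzero $h_i$ vanishes identically on the line $\mathbb Ra$. At $x=ya$ with $y\to\infty$, one of the nonzero terms would dominate all the others. ∎

The next lemma describes cancellation among merging components. It is proved in Appendix A.

LEMMA 2.2. *Let $u_\nu=\sum_{i=1}^rc_{i\nu}\phi_{\theta_{i\nu}}$ be nonzero functions, where the $c_{i\nu}$ are real and $\theta_{i\nu}\to\theta\in\Theta$ for every $i$. Along a subsequence there are $\delta_\nu>0$ and a nonzero polynomial $h$ such that $u_\nu/\delta_\nu\to h\phi_\theta$ pointwise. Moreover, for each $\sigma>0$,*

$$|u_\nu(x)|/\delta_\nu\le C_\sigma\phi_\theta(x)e^{\sigma|x|^2}\quad\text{for all }x\text{ and all large }\nu .$$

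Components which leave every compact subset of $\Theta$ are handled as follows.

LEMMA 2.3. *Every sequence in $\mathcal M_\ell$ has a subsequence $Q_\nu=Q'_\nu+w_\nu R_\nu$ with the following properties.*

(i) *All the weights converge, and the parameters of the components of $Q'_\nu$ converge in $\Theta$.*

(ii) *$R_\nu$ is a probability mixture of the remaining components, if there are any. There are continuous $\chi_i:\mathbb R^k\to[0,1]$ such that $\chi_i\to0$ almost everywhere and $\lim_\nu R_\nu\chi_i=1$ for each $i$.*

PROOF. Along a subsequence, each parameter converges in $\Theta$, tends to infinity, or converges to a pair with singular $\Sigma$. In the second case the mass of every ball tends to zero. In the third case the mass concentrates near a hyperplane. Take $\chi_i=1$ outside the ball of radius $i$ and within distance $1/i$ of these hyperplanes. Take $\chi_i=0$ at the points of the ball of radius $i-1$ whose distance from the hyperplanes exceeds $2/i$. ∎

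If in addition $Q_\nu\to P$ in total variation, then $\lim w_\nu\le P\chi_i\to0$, and so $P\in\mathcal M_\ell$. If $P$ has order exactly $\ell$, Lemma 2.1 shows that the parameters of $Q_\nu$ converge to those of $P$ after relabelling. In particular, $K(P)>0$ for every mixture of order at least two.

For location mixtures, a comparison of the following kind is due to Jia *et al.* (2023).

LEMMA 2.4. *For mixtures with components in a given compact subset of $\Theta$,*

$$D(P,Q)+P\log^2(p/q)\le CH^2(P,Q).$$

PROOF. Put $g=\log(p/q)$. On a ray $x=\sqrt y\,a$ with $|a|=1$, the radial density of $P$ is a constant multiple of $\omega(y)=p(\sqrt y\,a)y^{k/2-1}$. The logarithmic derivative of a mixture is an average of those of its components. Hence there are constants $y_0,c,C_1$, independent of $P,Q,a$, such that

$$(\log\omega)'\le-c\ \text{ and }\ |g'|\le C_1\quad(y\ge y_0),\qquad |g|\le C_1\quad(y\le y_0+1).$$

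Put $T=C_1+1$. On $\{g\le T\}$, both $pg-p+q$ and $pg^2$ are at most $C(\sqrt p-\sqrt q)^2$. On $\{g>T\}$, both are at most $pg^2$.

Let $y^*$ be the first point of the ray at which $g=T$, if there is one. On $[y^*-1,y^*]$ we have $g\ge1$ and $\omega\ge\omega(y^*)$. Therefore

$$\int_{y^*}^\infty\omega g^2\le\omega(y^*)\int_0^\infty e^{-cs}(T+C_1s)^2ds\le C\int_{\{g\ge1\}}\omega .$$

Integrate over $a$, and note that $p\le C(\sqrt p-\sqrt q)^2$ on $\{g\ge1\}$. ∎

## 3. An estimator and its asymptotic property in the case of a regular class

Let $\mathcal G=\{g_0,g_1,\dots\}$ consist of the rational linear combinations of the functions

$$\cos a'x,\quad \sin a'x\quad(a\in\mathbb Q^k),\qquad \min\{1,(|x_i|-R)_+\}\quad(1\le i\le k,\ R\in\mathbb N).$$

Each member is a finite sum of functions of one-dimensional projections. The family has the following property.

(G) *Every bounded continuous $h$ is the pointwise limit of a uniformly bounded sequence of members $g$ of $\mathcal G$ with $g\le h$.*

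To see this, let $|h|\le B$ with $B$ an integer. By periodic extension there is a trigonometric polynomial $T\in\mathcal G$ with $h-2/R\le T\le h$ on $[-R-1,R+1]^k$ and $-B-2\le T\le B$ everywhere. Take $g=T-2B\sum_i\min\{1,(|x_i|-R)_+\}$ and let $R\to\infty$.

Let $\pi_j$ $(j\ge0)$ be probabilities proportional to $1/\{(j+2)\log^2(j+2)\}$. We use a countable indexed family of bounded *tests* $f$, each with a *cost* $c(f)$.

(i) The functions $2^{-j}g_i$ $(i,j\ge0)$ are tests, with $e^{-c(f)}=\pi_i\pi_j/2$.

(ii) If $\Theta$ is compact, the members of the finite sets $\mathcal F_{\ell,j}$ of Lemma 4.1 are also tests, with $e^{-c(f)}=\pi_\ell\pi_j/(2|\mathcal F_{\ell,j}|)$.

Thus $\sum_fe^{-c(f)}\le1$. Put $S(f;P,Q)=Pf-\log Qe^f$, and say that $Q$ is *accepted* at time $n$ if

$$(3.1)\qquad nS(f;\hat P_n,Q)\le c(f)+\log(1/\alpha)\quad\text{for every test }f.$$

The estimator is

$$(3.2)\qquad \hat m_n=\text{the least }\ell\text{ such that some }Q\in\mathcal M_\ell\text{ is accepted},$$

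with $\hat m_n=\infty$ if there is no such $\ell$. The events $\{\hat m_n\le\ell\}$ are projections of Borel sets, so they are universally measurable. Taking the simplest model in a confidence set follows Henna (1985) and Donoho (1988). Weighting exponential martingales over scales follows Robbins (1970).

We call a set $\mathcal P$ of mixtures of order $m\ge2$ a *regular class* if its vectors $(w_1,\dots,w_m;\theta_1,\dots,\theta_m)$ lie in a compact subset of $[0,1]^m\times\Theta^m$ at each point of which

$$(3.3)\qquad\text{for every }i\text{ there is a }j\text{ with }w_j>0\text{ and }\Sigma_i<2\Sigma_j .$$

One example is the class with components in any compact subset of $\Theta$ and weights bounded away from zero. Another is the class of all mixtures of order $m$, when $\Theta$ is compact and $v_2<2v_1$. In both, components may be arbitrarily close. Note that $K$ is bounded above on a regular class.

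Let $t(P)=2^{-j(P)}$, where $j(P)$ is the least $j\ge0$ with $4^{-j}\le K(P)$. The main step is to show that finitely many members of $\mathcal G$ recover almost all of $K(P)$.

LEMMA 3.1. *Let $\mathcal P$ be a regular class and $0<\eta<1$. There is a finite set $\mathcal G_0\subset\mathcal G$ such that*

$$\max_{g\in\mathcal G_0}S(t(P)g;P,Q)\ge(1-\eta)K(P)\qquad(P\in\mathcal P,\ Q\in\mathcal M_{m-1}).$$

PROOF. Suppose not. Then there are $P_\nu\in\mathcal P$ and $Q_\nu\in\mathcal M_{m-1}$ such that, with $K_\nu=K(P_\nu)$ and $t_\nu=t(P_\nu)$,

$$(3.4)\qquad S(t_\nu g;P_\nu,Q_\nu)<(1-\eta)K_\nu\quad\text{for each }g\in\mathcal G\text{ and all large }\nu .$$

We pass to subsequences freely. Let the parameters of $P_\nu$ converge, and let $P_0$ be the limiting mixture. Decompose $Q_\nu$ as in Lemma 2.3.

*Case 1: $K_\nu\to K_0>0$.* We may take $t_\nu=t$ constant. Let $Q_0'$ be the limit of $Q_\nu'$. For bounded continuous $h$, apply (G) to $h/t$. Then (3.4) gives

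$$P_0h-\log\big(Q_0'e^h+\limsup w_\nu R_\nu e^h\big)\le(1-\eta)K_0 .$$

Replace $h$ by $h-B\chi_i$, and let first $i$ and then $B$ tend to infinity. We obtain $P_0h-\log Q_0'e^h\le(1-\eta)K_0$.

Hence $Q_0'\neq0$, and the same inequality holds for its normalization $Q_0\in\mathcal M_{m-1}$. The variational formula $D(P_0,Q_0)=\sup_hS(h;P_0,Q_0)$ gives $D(P_0,Q_0)\le(1-\eta)K_0$. But $K_\nu\le D(P_\nu,Q_0)\to D(P_0,Q_0)$ by dominated convergence, a contradiction.

*Case 2: $K_\nu\to0$.* We may assume $K_\nu/t_\nu^2\to\kappa\in[1,4]$. Since $\log Qe^{tg}\le tQg+t^2Qg^2/2+O(t^3)$, (3.4) gives

$$(3.5)\qquad \limsup_\nu\Big\{\frac{(P_\nu-Q_\nu)g}{t_\nu}-\frac12Q_\nu g^2\Big\}\le(1-\eta)\kappa\qquad(g\in\mathcal G).$$

Group the components of $P_\nu$ and $Q'_\nu$ by their limits $\theta$, and write $p_\nu-q'_\nu=\sum_\theta u_{\theta\nu}$ accordingly. Call $\theta$ *inner* if it is the limit of a component of $P_\nu$, and *outer* otherwise.

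For inner $\theta$, take $\delta_{\theta\nu}$ and $h_\theta$ from Lemma 2.2, with $\delta_{\theta\nu}=0$ if $u_{\theta\nu}=0$. For outer $\theta$, let $\delta_{\theta\nu}$ be the total weight of the group and put $h_\theta=-1$. Let $\delta_\nu>0$ be the largest of $w_\nu$ and the $\delta_{\theta\nu}$.

We first show that $\delta_\nu=O(t_\nu)$. The functions $(p_\nu-q'_\nu)/\delta_\nu$ converge in $L^1$ to some $u^*$, with $\int u^*=\lim w_\nu/\delta_\nu$. If this limit is zero, then some $\delta_{\theta\nu}/\delta_\nu$ tends to one, and Lemma 2.1 applies. In either case $u^*\ne0$.

Choose a continuous $h_0$ with $|h_0|\le1$ and $\int h_0u^*>0$. For large $i$, the function $h=h_0-\chi_i$ satisfies $\int hu^*>0$ and $\limsup R_\nu h\le0$. By (G) there is $g\le h$ in $\mathcal G$ with $\int gu^*>0$. Hence $\liminf(P_\nu-Q_\nu)g/\delta_\nu>0$, and (3.5) gives $\delta_\nu=O(t_\nu)$.

It follows that $Q_\nu\to P_0$ in total variation. We may also assume that $w_\nu/t_\nu\to w$ and

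$$\frac{p_\nu-q_\nu'}{t_\nu}\to u=\sum_{\rm inner}a_\theta h_\theta\phi_\theta-\sum_{\rm outer}a_\theta\phi_\theta\quad\text{in }L^1,$$

where $a_\theta=\lim\delta_{\theta\nu}/t_\nu\ge0$. By (3.5) and (G), every bounded continuous $h$ satisfies

$$\int hu-w\limsup R_\nu h-\tfrac12P_0h^2\le(1-\eta)\kappa .$$

Taking $h=-B\chi_i$ and letting $i\to\infty$ gives $wB\le\kappa$ for all $B$, so $w=0$. Taking the supremum over $h$ now gives

$$(3.6)\qquad \frac12\int\frac{u^2}{p_0}\le(1-\eta)\kappa .$$

We shall use (3.6) to build a member of $\mathcal M_{m-1}$ at divergence less than $K_\nu$ from $P_\nu$. Call $\theta$ *light* if $\int\phi_\theta^2e^{\sigma|x|^2}/p_0<\infty$ for some $\sigma>0$. By (3.3), every inner $\theta$ is light. The outer terms of $u$ have a common sign, so (3.6) implies $\int\phi_\theta^2/p_0<\infty$ for each outer $\theta=(\mu,\Sigma)$ with $a_\theta>0$.

For such a $\theta$, let $v$ be the least eigenvalue occurring in $\Sigma$ or in a covariance matrix of a component of $P_0$. Then $(\mu,vI)$ is light. For $0<\tau<1$, let $\theta^\tau\in\Theta$ have mean $\mu$ and inverse covariance matrix $(1-\tau)\Sigma^{-1}+\tau v^{-1}I$. Its pdf is proportional to $\phi_\theta^{1-\tau}\phi_{(\mu,vI)}^\tau$, so $\theta^\tau$ is light by Hölder's inequality. Since $\phi_{\theta^\tau}\le C\phi_\theta$, we have $\phi_{\theta^\tau}\to\phi_\theta$ in $L^2(1/p_0)$ as $\tau\to0$. Let $u^\tau$ be $u$ with these $\theta$ replaced by $\theta^\tau$.

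Form $\tilde Q_\nu\in\mathcal M_{m-1}$ from $Q_\nu$ as follows. Keep the inner groups. Replace each outer group with $a_\theta>0$ by the component $\phi_{\theta^\tau}$ with the same total weight. Delete everything else, which has weight $o(t_\nu)$, and renormalize.

Then $(p_\nu-\tilde q_\nu)/t_\nu\to u^\tau$ pointwise. For each $\sigma>0$ and large $\nu$,

$$\frac{|p_\nu-\tilde q_\nu|}{t_\nu}\le Ce^{\sigma|x|^2}\Big(\sum_{\rm inner}\phi_\theta+\sum_{{\rm outer},\ a_\theta>0}\phi_{\theta^\tau}\Big),\qquad \tilde q_\nu\ge c\,p_0e^{-\sigma|x|^2}.$$

The first bound comes from Lemma 2.2. The second holds because $\int u_{\theta\nu}\to0$, so that the weight of each inner group of $Q_\nu$ tends to its weight in $P_0$.

Since $0\le p\log(p/q)-p+q\le(p-q)^2/q$, dominated convergence applies when $\sigma$ is small. It gives

$$\kappa\le\lim_\nu\frac{D(P_\nu,\tilde Q_\nu)}{t_\nu^2}=\frac12\int\frac{(u^\tau)^2}{p_0}.$$

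Letting $\tau\to0$ contradicts (3.6). ∎

THEOREM 3.1. *The estimator (3.2) has level $\alpha$ and is strongly consistent.*

PROOF. By (2.1), the probability that a test $f$ ever violates (3.1) for $Q=P$ is at most $\alpha e^{-c(f)}$. Summing gives the level.

By the Borel–Cantelli lemma, almost surely only finitely many tests ever violate (3.1) for $Q=P$. A test which is constant almost everywhere never does so. Any other test has $S(f;P,P)<0$, and does so only finitely often by the law of large numbers. Thus $\hat m_n\le m$ eventually.

If $m\ge2$, apply Lemma 3.1 to the regular class $\{P\}$. The law of large numbers for the finitely many $g\in\mathcal G_0$ shows that eventually no member of $\mathcal M_{m-1}$ is accepted. ∎

THEOREM 3.2. *Let $\mathcal P$ be a regular class and $\varepsilon>0$. The estimator (3.2) satisfies*

$$(3.7)\qquad P\Big\{N\le(1+\varepsilon)\frac{L(P)}{K(P)}\Big\}\to1\quad\text{as }L(P)\to\infty,$$

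*uniformly in $P\in\mathcal P$ and $0<\alpha<1$.*

PROOF. Put $n_0=\lfloor(1+\varepsilon)L/K\rfloor$. Since $K$ is bounded, $n_0\to\infty$. Choose $\eta$ with $(1-2\eta)(1+\varepsilon)>1$, and take $\mathcal G_0$ from Lemma 3.1.

By (2.2), outside an event of probability at most $Ce^{-cL}$, we have $|\hat P_ng-Pg|\le\eta\sqrt K$ for all $g\in\mathcal G_0$ and $n\ge n_0$. Since $t(P)\le\sqrt K$, we then have

$$\max_{g\in\mathcal G_0}nS(t(P)g;\hat P_n,Q)\ge(1-2\eta)n_0K\qquad(Q\in\mathcal M_{m-1},\ n\ge n_0).$$

As $\log(j(P)+2)\le\Lambda+C$, the right side of (3.1) for these tests is at most $L+O(\log L)$. Hence $\hat m_n\ge m$ for all $n\ge n_0$ when $L$ is large.

For overestimation, fix a test $f$ which is not constant almost everywhere. By compactness $S(f;P,P)\le-c_f<0$ on $\mathcal P$. By (2.2), the probability that $f$ violates (3.1) for $Q=P$ at some $n\ge n_0$ tends to zero uniformly. This probability is also at most $e^{-c(f)}$, so the sum over all tests tends to zero. ∎

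*Remark* 3.1. For given $\mathcal P$ and $\varepsilon$, (3.7) remains true if we retain only the tests $2^{-j}g$ with $g\in\mathcal G_0$. The estimator then depends on the data only through the empirical distributions of finitely many fixed one-dimensional projections.

## 4. A bound for every mixture in the case of a compact parameter space

In this section $\Theta$ is compact, and constants depend only on $\Theta$ and the number of components. Without (3.3), the evidence for a component of small weight can lie far out in the tails. We therefore let the number of tests grow with the scale $j$, and show that polynomial growth is enough.

We use two published facts.

- A family of sets definable in the real field with exponentiation is a Vapnik–Chervonenkis (VC) class (Wilkie (1996), Laskowski (1992)).
- If the subgraphs of a class of functions with envelope $E$ form a VC class, then the class can be covered in $L^2$ of any finite measure by $A\epsilon^{-V}$ balls of radius $\epsilon\|E\|$, for $0<\epsilon<1$. Here $A$ and $V$ depend only on the VC index (van der Vaart and Wellner (1996), Theorem 2.6.7).

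LEMMA 4.1. *For $\ell\ge1$ and $j\ge0$ there is a set $\mathcal F_{\ell,j}$ of at most $(j+2)^C$ bounded functions with the following property. If $P,Q\in\mathcal M_\ell$ and $2^{-j}<H(P,Q)\le2^{1-j}$, then some $f\in\mathcal F_{\ell,j}$ satisfies*

$$(4.1)\qquad \log Pe^{-f}+\log Qe^f\le-c4^{-j}.$$

PROOF. Put $J=j+2$ and $t=2^{-j}$. Take a cube $B=[-C\sqrt J,C\sqrt J]^k$, with $C\ge1$, outside which every $\phi_\theta$ has mass at most $t^2/4$. On $B$ we have $e^{-CJ}\le\phi_\theta\le C$ and $|\nabla_\theta\log\phi_\theta|\le CJ$.

In $p+q$, round the parameters to a $1/J$-net of $\Theta$. Round each weight up to a power of two which is at least $e^{-C'J}$, with $C'$ large. After multiplication by a constant, this gives a function $\rho$ with

$$p+q\le\rho\le C(p+q)\quad\text{on }B .$$

There are at most $J^C$ possible functions $\rho$. Fix one, and let $\|\cdot\|$ be the norm of $L^2(B,\rho\,dx)$. For a pair $P,Q$ which leads to $\rho$, put $v=1_B(p-q)/\rho$. Since $(p-q)^2/(p+q)$ lies between $(\sqrt p-\sqrt q)^2$ and twice that quantity,

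$$|v|\le1,\qquad ct^2\le\|v\|^2\le8t^2 .$$

We next find an envelope for these functions. By truncating the exponential series, $p-q$ can be approximated on $B$, within $t\min_B\sqrt\rho$, by a polynomial of degree at most $CJ$. For a polynomial of degree $d$, the maximum of its square on a cube is at most $(d+1)^{2k}$ times its mean square there, as the Legendre expansion shows.

Apply this on a cube of side $1/J$ in $B$ containing a given point $x$. On such a cube $\rho$ varies by a bounded factor, so

$$(p-q)^2(x)\le J^Ct^2\rho(x)\qquad(x\in B).$$

Hence the functions $v$ have an envelope of norm at most $J^Ct$.

The subgraphs of the functions $p-q$ form a definable family. Restriction to $B$ and division by $\rho$ do not increase its VC index. We can therefore select at most $J^C$ of the functions $v$ so that every $v$ has a selected $\tilde v$ with $\|\tilde v-v\|\le\|v\|/4$.

Let $\mathcal F_{\ell,j}$ consist of the functions $\tilde v/4$, for all choices of $\rho$. As $e^y\le1+y+y^2$ for $|y|\le1$, the left side of (4.1) for $f=\tilde v/4$ is at most

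$$-(P-Q)f+(P+Q)f^2\le-\tfrac14\langle v,\tilde v\rangle+\tfrac1{16}\|\tilde v\|^2\le-\tfrac{23}{256}\|v\|^2 .\qquad∎$$

THEOREM 4.1. *Let $\Theta$ be compact and $m\ge2$. There is $C=C(m,\Theta)$ such that, for every $P$ of order $m$ and every $\alpha$, the estimator (3.2) satisfies*

$$P\{N\le CL(P)/K(P)\}\ge1-2\alpha .$$

PROOF. By Lemma 2.4, $D\le C_0H^2$. Let $j_0$ be the least nonnegative integer with $C_04^{-j_0}<K$. Then $H(P,Q)>2^{-j_0}$ for all $Q\in\mathcal M_{m-1}$. Also $4^{-j_0}\ge cK$ and $\log(j_0+2)\le C\Lambda$.

Put $\mathcal F=\bigcup_{j\le j_0}\mathcal F_{m,j}$. Both $\log|\mathcal F|$ and the costs of its members are at most $C\Lambda$. By (2.1), with probability at least $1-\alpha$,

$$-n\hat P_nf-n\log Pe^{-f}\le\log(|\mathcal F|/\alpha)\qquad(f\in\mathcal F,\ n\ge1).$$

On this event, (4.1) gives for every $Q\in\mathcal M_{m-1}$ an $f\in\mathcal F$ with

$$nS(f;\hat P_n,Q)\ge cnK-\log(|\mathcal F|/\alpha).$$

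Thus no member of $\mathcal M_{m-1}$ is accepted once $n\ge CL/K$. Overestimation has probability at most $\alpha$ by Theorem 3.1. ∎

## 5. Lower bounds for arbitrary estimators

Let $\tilde m_n$ be any estimator and $\tilde N$ its settling time. We use the standard truncated second moment method, in a form which allows different sample sizes.

LEMMA 5.1. *Let $Q,P_1,\dots,P_M$ have components in a given compact subset of $\Theta$, and put $r_i=p_i/q$. Assume that $n_iD(P_i,Q)\le B$ for all $i$. Assume also that, for each $i$,*

$$(5.1)\qquad \min(n_i,n_l)\,\{Q(r_ir_l)-1\}\le1$$

*holds for all but at most $d$ indices $l$. Let $A_i$ be an event determined by $X_1,\dots,X_{n_i}$, and put $\beta=Q(\bigcup_iA_i)$. Then, for $\eta>0$,*

$$(5.2)\qquad \frac1M\sum_iP_i(A_i)\le\frac C{\eta^2B}+\Big\{\beta\Big(e+\frac{d\,e^{(1+\eta)B}}M\Big)\Big\}^{1/2}.$$

PROOF. Let $Z_i=\prod_{s\le n_i}r_i(X_s)$ and $Z_i^*=Z_i1\{Z_i\le e^{(1+\eta)B}\}$. Under $P_i$, the variable $\log Z_i$ has mean at most $B$. By Lemma 2.4 its variance is at most $CB$. Hence

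$$P_i(A_i)\le C/(\eta^2B)+E_Q(Z_i^*1_{A_i}).$$

If (5.1) holds, then $E_Q(Z_i^*Z_l^*)\le\{Q(r_ir_l)\}^{\min(n_i,n_l)}\le e$. In every case $E_Q(Z_i^*Z_l^*)\le e^{(1+\eta)B}$. Apply the Cauchy–Schwarz inequality to $M^{-1}\sum Z_i^*$ and the indicator of $\bigcup A_i$. ∎

The next theorem shows that neither term of $L$ in (3.7) can have a smaller coefficient.

THEOREM 5.1. *Let $m\ge2$ and $0<\varepsilon<1$.*

(i) *For each $P$ of order $m$ and any estimators of level $\alpha$, we have $P\{\tilde N\le(1-\varepsilon)L(P)/K(P)\}\to0$ as $\alpha\to0$.*

(ii) *Let $Q$ have order $m-1$ and components in the relative interior of $\Theta$. There is a regular class $\{P_j\}$ of order $m$, with $P_j\to Q$ and $K(P_j)\asymp4^{-j}$, such that every strongly consistent estimator satisfies*

$$(5.3)\qquad \frac1J\sum_{J<j\le2J}P_j\Big\{\tilde N\le(1-\varepsilon)\frac{\Lambda(P_j)}{K(P_j)}\Big\}\to0\qquad(J\to\infty).$$

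*The same holds with $L$ in place of $\Lambda$ for estimators which depend on $J$ and have levels $\alpha_J\to0$.*

PROOF. For (i), choose $Q\in\mathcal M_{m-1}$ with $D(P,Q)\le(1+\eta)K(P)$, where $\eta$ is small. Apply (5.2) with $M=d=1$, $n_1=\lfloor(1-\varepsilon)L/K\rfloor$ and $A_1=\{\tilde m_{n_1}=m\}$. Then $\beta\le\alpha$, and the bound tends to zero.

For (ii), let $\xi$ be the vector of free parameters of $Q$, so that $q=q_\xi$. Let $\mathcal T$ be the space of derivatives $\zeta'\nabla q_\xi$. By Lemma 2.1, the map $\zeta\mapsto\zeta'\nabla q_\xi$ is injective.

Choose $\theta\in\Theta$ which differs from all components of $Q$ but shares its covariance matrix with one of them. Choose $\zeta$ so that $s=\phi_\theta-q-\zeta'\nabla q_\xi$ is orthogonal to $\mathcal T$ in $L^2(1/q)$. By Lemma 2.1, $s\ne0$. For $t=2^{-j}$ and large $j$, put

$$p_j=(1-t)q_{\xi-t\zeta}+t\phi_\theta .$$

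These mixtures form a regular class of order $m$. By dominated convergence,

$$Q(r_j-1)^2\le Ct^2,\qquad D(P_j,Q)/t^2\to\tfrac12\int s^2/q .$$

We claim that $K(P_j)\sim D(P_j,Q)$. Take $Q_j\in\mathcal M_{m-1}$ with $D(P_j,Q_j)\le K(P_j)+t^3$. By Pinsker's inequality, $\int|q_j-q|=O(t)$. By the remark after Lemma 2.3, the parameters of $Q_j$ tend to $\xi$. They differ from $\xi$ by $O(t)$, since the derivative is injective.

Thus every subsequence has a further one along which $(q_j-q)/t$ converges pointwise to some $s_0\in\mathcal T$. Fatou's lemma gives

$$\liminf D(P_j,Q_j)/t^2\ge\tfrac12\int(s-s_0)^2/q\ge\tfrac12\int s^2/q,$$

which proves the claim.

For the first assertion of (ii), set $\alpha_J=1$. In both assertions put $L_J=\log(J/\alpha_J)$. Let $n_j$ be the integer part of the bound on $\tilde N$, and let $A_j=\{\tilde m_{n_j}=m\}$.

For $J<j\le2J$ we have $\Lambda(P_j)=\log J+O(1)$, so we may take $B=(1-\varepsilon/2)L_J$ for large $J$. The left side of (5.1) is at most $CL_J2^{-|j-l|}$, so we may take $d=C\log L_J$.

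Finally, $\beta\le\alpha_J$. Also $\beta\to0$, either by strong consistency at $Q$ or because $\alpha_J\to0$. With $M=J$ and $\eta=\varepsilon/2$, we get $\beta de^{(1+\eta)B}/M\le de^{-\varepsilon^2L_J/4}\to0$. Hence the right side of (5.2) tends to zero. ∎

It is known that the Fisher information for a vanishing weight becomes infinite at variance ratio two (Chen and Li (2009)). We show that the best constant changes at the same ratio. The cause is a growing number of nearly orthogonal scores, as in Hartigan (1985), although here the parameters stay bounded.

THEOREM 5.2. *Assume $v_2\ge2v_1$, and put $c_k=\frac54+\frac12\lfloor k^2/4\rfloor$. For every strongly consistent estimator and $0<\varepsilon<1$, there are mixtures $P_J$ of order two, with components in a fixed compact set, such that $K(P_J)\to0$ and*

$$P_J\{\tilde N\le(1-\varepsilon)c_k\Lambda(P_J)/K(P_J)\}\to0 .$$

PROOF. After rescaling we may assume $v_1\le1$ and $v_2\ge2$. Let $Q$ be the standard normal distribution. For large $J$ put

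$$R^2=\frac{J}{2(k+4)},\qquad a=\log^3J,\qquad b_0=\min(b,1).$$

*The alternatives.* The subspaces of dimension $\lceil k/2\rceil$ form a compact manifold of dimension $\lfloor k^2/4\rfloor$. We can therefore choose at least $c(R/a^2)^{\lfloor k^2/4\rfloor}$ of them so that, for any two, the sine of the largest principal angle is at least $a^2/R$. Fix a unit vector $u$ in each chosen subspace $U$. Choose also at least $c\sqrt R/a$ numbers $y\in[R,2R]$ at mutual distances at least $a\sqrt R$.

For each pair $(U,y)$, let $\psi$ be the normal pdf with mean $yu$ whose covariance matrix has eigenvalue $2R/b_0$ along $u$, eigenvalue $R^2$ on $U\cap u^\perp$, and eigenvalue 1 on $U^\perp$. Put $A=\int\sqrt{\psi q}$. Then $A\to0$ uniformly as $J\to\infty$.

The function $\sqrt{\psi q}/A$ is a normal pdf. Its inverse covariance matrix is the average of those of $\psi$ and $q$, so its variances lie in $[1,2)$. Its mean has length at most $yb_0/(2R)\le b_0$. Thus, for $J<j\le2J$,

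$$p=(1-w)q+2^{-j}\sqrt{\psi q},\qquad w=2^{-j}A,$$

is a mixture of order two with components in $\Theta$. The number of these mixtures is $M\ge J^{c_k-o(1)}$. For two of them, with indices $(\psi,j)$ and $(\psi',l)$,

$$(5.4)\qquad Q(rr')-1=2^{-j-l}\int\sqrt{\psi\psi'}-ww' .$$

*The divergences.* By (5.4), $D(P,Q)\le Q(r^2)-1\le4^{-j}$.

For a lower bound, note that $|x|^2\le4(k+4)R^2=2J$ on a set of $\psi$-probability at least $3/4$. On that set $\sqrt{\psi/q}\le e^{|x|^2/4}\le2^j$. The set where $\sqrt{\psi/q}<2A$ has $\psi$-probability at most $4A^2$. Hence, on a set of $\psi$-probability at least $1/2$,

$$2^{-j-1}\sqrt{\psi/q}\le r-1\le1 .$$

It follows that $D(P,Q)\ge H^2(P,Q)\ge c4^{-j}$.

Let $Q^*$ be the normal distribution with the same first two moments as $P$. It minimizes $D(P,\cdot)$ among all normal distributions, and

$$D(P,Q)-D(P,Q^*)=D(Q^*,Q)=O(w^2)=o(4^{-j}).$$

Therefore $K(P)\sim D(P,Q)\asymp4^{-j}$, uniformly.

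*Near orthogonality.* We claim that $\int\sqrt{\psi\psi'}\le Ca^{-1/2}$ when $\psi\ne\psi'$. If $U=U'$, the integral equals $\exp\{-b_0(y-y')^2/(16R)\}$, and the claim holds.

If $U\ne U'$, there is a unit vector $z\in U$ such that

$$\operatorname{dist}(x,U')\ge(a^2/R)|z'x|-\operatorname{dist}(x,U)\quad\text{for all }x.$$

Under $\psi$, either the absolute mean or the standard deviation of $z'x$ is at least $R/\sqrt2$. In both cases its pdf is at most $C/R$ on $[-2R/a,2R/a]$. Moreover, $\operatorname{dist}(x,U)>a$ has probability at most $C/a^2$.

So the set $\{\operatorname{dist}(x,U')\le a\}$ has $\psi$-probability at most $C/a$, while its complement has $\psi'$-probability at most $C/a^2$. The Cauchy–Schwarz inequality on these two sets proves the claim.

*Conclusion.* Give each alternative the sample size $n=\lfloor(1-\varepsilon)c_k\Lambda/K\rfloor\le C4^j\log J$ and the event $\{\tilde m_n=2\}$. By (5.4) and the claim, (5.1) holds for large $J$ unless $\psi=\psi'$ and $|j-l|\le C\log\log J$.

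Apply Lemma 5.1 with $d=C\log\log J$, $B=(1-\varepsilon/2)c_k\log J$ and $\eta=\varepsilon/2$. Strong consistency at $Q$ gives $\beta\to0$, so the average in (5.2) tends to zero. Take for $P_J$ an alternative with the smallest term. ∎

Theorems 3.2, 5.1 and 5.2 together give the following.

COROLLARY 5.1. *Let $\Theta$ be compact. There is a strongly consistent estimator such that, for every $m\ge2$ and $\varepsilon>0$,*

$$P\{N\le(1+\varepsilon)\Lambda(P)/K(P)\}\to1\quad\text{as }K(P)\to0$$

*uniformly over the mixtures of order $m$, if and only if $v_2<2v_1$. No strongly consistent estimator has this property with a constant less than 1.*

## 6. The estimator based on separate projections

Here $v_1=v_2=1$ and $b<\infty$. For a direction $a$, let $Y_{(1)}\le\dots\le Y_{(n)}$ be the ordered values $a'X_i$. The method of [H] finds the least $\ell$ such that

$$(6.1)\qquad \frac1n\sum_{i=1}^n\Big\{G(Y_{(i)})-\frac in\Big\}^2<\frac{\lambda_\ell^2(n)}n$$

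for the distribution function $G$ of the projection of some member of $\mathcal M_\ell$. Here $\lambda_\ell(n)\to\infty$. The estimate is the largest of these values over a set of directions.

The proof below uses moment matrices and quadrature, as in Lindsay (1989) and Wu and Yang (2020).

THEOREM 6.1. *Let $m\ge2$, and let $r$ be the least integer with $\binom{k+r}{k}\ge m$. There are mixtures $P_t$ of order $m$ with $K(P_t)\ge ct^{4r}$ for which the following hold with probability tending to one as $t\to0$.*

(i) *For fixed $\alpha$, the estimator (3.2) has settling time at most $Ct^{-4r}\log\log(1/t)$.*

(ii) *The estimator of [H] has settling time greater than $t^{-4(m-1)}$. This holds for any given $\lambda_\ell$ and any directions, even if the directions depend on the data.*

PROOF. Choose points $z_1,\dots,z_m$ and an $m$-dimensional space $\mathcal H$ of polynomials of degree at most $r$ which interpolates arbitrary values at these points. Let $P_t$ have equal weights and means $tz_i$.

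Given $Q\in\mathcal M_{m-1}$ with means $\mu_l$, choose $h\in\mathcal H$ with $h(\mu_l/t)=0$ for all $l$ and $m^{-1}\sum h(z_i)^2=1$. There is a polynomial $f$ of degree at most $2r$, with coefficients $O(t^{-2r})$, such that $\int f\phi_{(\mu,I)}=h(\mu/t)^2$ for all $\mu$. Then

$$1=(P_t-Q)f\le H(P_t,Q)\,(2P_tf^2+2Qf^2)^{1/2}\le Ct^{-2r}H(P_t,Q).$$

Hence $K(P_t)\ge ct^{4r}$. Also $K(P_t)\to0$, so (i) follows from Theorem 3.2.

For a unit vector $a$, Gaussian quadrature gives a distribution with at most $m-1$ atoms, lying in the convex hull of the points $ta'z_i$, which has the same moments up to order $2m-3$. Let $G_a$ be the distribution function of the corresponding normal mixture. By Taylor's theorem, $G_a$ is uniformly within $Ct^{2m-2}$ of the distribution function of $a'X$.

Let $\Delta_n$ be the supremum of $|\hat P_n-P_t|$ over half-spaces. These form a VC class, so $\sqrt n\Delta_n$ is bounded in probability, uniformly in $t$. For $G=G_a$, the left side of (6.1) is at most $(\Delta_n+Ct^{2m-2})^2$, for all $a$ simultaneously.

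At $n=\lceil t^{-4(m-1)}\rceil$ this is $O_P(1/n)$. Since $\lambda_{m-1}(n)\to\infty$, with probability tending to one every direction then gives a value at most $m-1$. ∎

If $k\ge m-1$, then $r=1$, and the bound in (ii) is at least $cK(P_t)^{-(m-1)}$. For three components in the plane, the two settling times are at most $Ct^{-4}\log\log(1/t)$ and at least $t^{-8}$.

## 7. Discussion

We return to the two questions of [H]. The first concerns the best threshold. On regular classes, (3.1) in effect compares the accumulated divergence $nK$ with $\log(1/\alpha)+\log\log(1/K)$. Theorem 5.1 shows that no other statistic or threshold does better to first order. The average over scales in (5.3) cannot be omitted, because giving larger weights $\pi_j$ to a sparse set of scales makes (3.2) faster on those scales.

The second concerns underestimation. Theorem 6.1 confirms the tendency anticipated in [H], and shows that changing the thresholds or the directions does not remove it. It arises because each projection may be fitted by a different mixture. By Remark 3.1, fitting one mixture to finitely many projections comes arbitrarily close to the best constant.

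Some questions remain. For compact $\Theta$ with $v_2\ge2v_1$, the order $\Lambda/K$ is determined but the exact constant is not. Lemma 3.1 is proved by compactness and gives no bound on the number of directions. Finally, (3.2) involves infinitely many tests and a nonconvex search, and we do not claim that it can be computed efficiently.

## Appendix A

We prove Lemma 2.2. Deriving growth inequalities from the ideal of Taylor coefficients is an idea of Françoise and Yomdin (1997). Related uses of analyticity in singular statistical models are found in Watanabe (2009).

Up to a constant factor, $u_\nu/\phi_\theta=F(\cdot\,;\omega_\nu)$, where

$$F(z;\omega)=\sum_{i=1}^rc_i\exp(z'A_iz+b_i'z)=\sum_\beta g_\beta(\omega)z^\beta,\qquad \omega=(c,A,b).$$

We may assume that $|c_\nu|=1$ and $\omega_\nu\to\omega_0=(c_0,0,0)$. Regard $z$ and $\omega$ as complex variables. Take a polydisc $\Delta$ around $\omega_0$ on which $|F(z;\omega)|\le Ce^{|z|^2}$ for all $z$.

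The ring of germs of holomorphic functions at $\omega_0$ is a Noetherian local ring, with maximal ideal $\mathfrak m$. So the ideal $\mathcal I$ generated by all the $g_\beta$ is generated by those with $|\beta|\le d$, for some $d$. Put $g(\omega)=\max_{|\beta|\le d}|g_\beta(\omega)|$.

Let $E$ be the space of bounded holomorphic functions on $\Delta$ whose germs lie in $\mathcal I$. By Krull's intersection theorem, $\mathcal I=\bigcap_s(\mathcal I+\mathfrak m^s)$. Membership in $\mathcal I+\mathfrak m^s$ is a linear condition on finitely many Taylor coefficients. Hence $E$ is a Banach space under the supremum norm. It contains every $F(z;\cdot)$, as a uniform limit of partial sums.

The space $E$ is the union of the closed, convex and symmetric sets

$$\{G\in E:\ |G(\omega)|\le s\,g(\omega)\text{ for all }\omega\in\Delta\text{ with }|\omega-\omega_0|\le1/s\},\qquad s=1,2,\dots$$

By Baire's theorem, one of these sets contains a ball around zero. Together with Cauchy's estimates for the $g_\beta$, this gives, for all $z$ and all $\omega$ in a neighbourhood of $\omega_0$,

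$$|F(z;\omega)|\le Ce^{|z|^2}g(\omega)\le C'e^{|z|^2}\sup_{|y|\le1}|F(y;\omega)| .$$

Write $F_\nu=F(\cdot\,;\omega_\nu)$ and $M_\nu(R)=\sup_{|y|\le R}|F_\nu(y)|$. For fixed $R>0$, the parameters $(c_\nu,R^2A_\nu,Rb_\nu)$ also tend to $\omega_0$. Therefore

$$({\rm A}.1)\qquad |F_\nu(z)|\le C'e^{|z|^2/R^2}M_\nu(R)\quad\text{for all }z\text{ and all large }\nu,$$

where $C'$ does not depend on $R$.

By (A.1) with $R=1$ and Montel's theorem, a subsequence of $F_\nu/M_\nu(1)$ converges locally uniformly to an entire function $h$ with $\sup_{|y|\le1}|h|=1$. Passing to the limit in (A.1), we get

$$\sup_{|y|\le2R}|h|\le C'e^4\sup_{|y|\le R}|h|\quad\text{for every }R.$$

Thus $h$ has polynomial growth, and so it is a polynomial. Finally, (A.1) with $R=\sigma^{-1/2}$, combined with $M_\nu(R)\le C'e^{R^2}M_\nu(1)$, gives the required domination. ∎
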